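# Stable ellipsoidal state estimation under sporadic equality and one-sided inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study guaranteed state estimation for linear discrete-time systems with bounded time-varying matrices and zonotopic disturbances. Measurements are sporadic and consist of a bounded number of strips, hyperplanes and halfspaces per step. Enclosures can be kept bounded, for all bounded noise levels and slacks, if and only if a one-sided detectability condition holds.

Under this condition, an estimate satisfying all current constraints has an input-to-state stable error. If, moreover, the motions unseen by the strips and hyperplanes do not grow exponentially, a recursion on a single ellipsoid stays bounded. Invertibility, controllability and knowledge of the detectability constants are not required.

A growth restriction is unavoidable for causal one-step ellipsoidal recursions. In fixed dimension $n\ge2$, the growth exponent they can tolerate on systems observable in $h$ steps is of order $1/h$. The restriction is removed by a bounded data buffer or, for a constant state matrix, by another estimator storing $O(n^2)$ numbers.

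## 1 INTRODUCTION

A set-membership estimator is useful over a long horizon only if its sets stay bounded. For measurements with two-sided error bounds, this question has a long history. Ellipsoidal Riccati recursions appear in [BR71], and the Kalman filter was analysed under uniform detectability in [AM81]. Later boundedness results cover zonotopic filters under a robust detectability condition [Com15], constrained zonotopic filters for detectable time-invariant systems [CWZ22], and ellipsoidal observers under observability or sufficient stability assumptions [JSH22].

A halfspace measurement behaves differently, since the distance from the state to its boundary is unknown. Related work on binary sensors provides point estimates [BCG16] or lets the estimator choose the thresholds [CGV23].

The closest work is by Becis-Aubry [Bec20], extended in [Bec22]. It treats sporadic halfspaces, strips and hyperplanes in one ellipsoidal recursion. Theorem 5.2 of [Bec20] asserts bounded ellipsoids and input-to-state stability (ISS), for invertible dynamics, under uniform complete controllability and a sporadic observability condition. The Gramian in that condition ignores the orientation of the halfspaces. With fixed weights, it cannot ensure boundedness for any estimator (Remark 2.1).

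We replace these hypotheses by *unilateral detectability*, which is necessary and sufficient for a stable estimator to exist (Theorem 6.1). The main result, Theorem 5.2, gives an ISS error under this condition. It also shows that one ellipsoid suffices when the growth hidden from the two-sided measurements is subexponential, or has a small enough exponent. This covers every system that is uniformly detectable from its strips and hyperplanes. It also covers systems such as a double integrator observed through halfspaces alone. Theorem 6.2 shows that no causal one-step ellipsoidal recursion avoids a growth restriction. Theorem 6.3 avoids it for constant dynamics, with $O(n^2)$ memory, by leaving that class.

Several ingredients are known. We use the shallow cuts of the ellipsoid method [GLS88], performed only in wide directions as in [CLP20]. The point estimate is a constrained Kalman estimate [Sim10], and its ISS proof is the usual one. Observability with respect to a cone is the dual of controllability with nonnegative inputs [Bra72, AFO86]. The main new step is to tie the weights to the current size of the ellipsoid, and to show that cuts are then too rare to spoil the contraction between them.

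Section 2 states the problem. Sections 3 and 4 construct the estimator, and Section 5 gives its properties. Section 6 examines the hypotheses. The proof of the main theorem is in the Appendix.

**Notations and definitions**

1. $\|\cdot\|$ is the Euclidean or spectral norm, $\|x\|_W^2:=x^TWx$, and $\|R\|_{2,1}$ is the sum of the norms of the columns of $R$.
2. Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors are componentwise. Symmetric matrices are compared in the semidefinite order $\preceq$. An empty vector has norm zero.
3. $\mathcal E(c,P):=\{x:\|x-c\|_{P^{-1}}\le1\}$ for $P\succ0$, and $\mathcal B_\infty^m:=[-1,1]^m$. Sums of sets are Minkowski sums.
4. $\Phi_{l,k}:=A_{l-1}\cdots A_k$ is the state transition matrix.

## 2 PROBLEM FORMULATION

The state $x_k\in\mathbb R^n$ obeys
$$x_k=A_{k-1}x_{k-1}+B_{k-1}\tau_{k-1}+\eta_{k-1},\qquad \eta_k\in R_k\mathcal B_\infty^m,\qquad x_0\in\mathcal E_0:=\mathcal E(c_0,P_0),\tag{1}$$
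with known input $\tau_k$. At time $k\ge1$ we learn that
$$x_k\in\mathcal C_k:=\{x:\ |F_k^Tx-y_k|\le\gamma_k,\ \ G_k^Tx\le b_k\}.\tag{2}$$
The columns of $F_k$ describe strips, or hyperplanes where $\gamma_k$ has a zero entry. Those of $G_k$ describe halfspaces. Either matrix may be empty. Put
$$v_k:=y_k-F_k^Tx_k,\qquad \zeta_k:=b_k-G_k^Tx_k,\qquad d_k^2:=\|R_{k-1}\|_{2,1}^2+\|\gamma_k\|^2.$$
No upper bound on the *slack* $\zeta_k\ge0$ is given to the estimator.

**Assumptions 2.1.** Throughout the paper:

1. $\|A_k\|,\|F_k\|,\|G_k\|\le a$ for some $a\ge1$;
2. there are at most $\bar p$ constraints per step.

We call $\Sigma:=(A_k,F_k,G_k)_k$ the *system*. A *record* consists of the remaining data in (1)–(2) and a true trajectory. It is *bounded* if $\bar d:=\sup d_k$ and $\bar\zeta:=\sup\|\zeta_k\|_\infty$ are finite. Estimators are deterministic and causal. In particular, they do not know future constraint directions.

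**Aims 2.2.** We seek an estimator with the following properties.

1. It is *guaranteed*: its set contains every state consistent with the data received.
2. Its point estimate is *acceptable*: $\hat x_k\in\mathcal C_k$.
3. It is *stable for* $\Sigma$: on every bounded record, its sets have bounded diameters.
4. The error $\tilde x_k:=x_k-\hat x_k$ is ISS with respect to the actual signals $\eta,v,\zeta$.

**Remark 2.1.** Take $n=1$, $A_k=R_k=1$, $\tau_k=0$ and $c_0=0$. Under the constraints $x_k\le1$, the system is controllable and observable in the Gramian sense. Yet all of $[-k,0]$ is consistent with the data at time $k$.

Under the constraints $|x_k|\le1$, the switching gain of [Bec20] is always zero, so the radius computed there grows by one per step. Thus [Bec20, Theorem 5.2] fails if its Gramian has fixed positive weights. With the weights generated by that algorithm, its hypothesis is a condition on the run, which the system alone does not ensure.

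## 3 Time update (prediction stage)

Write $\mathcal E_k=\mathcal E(c_k,P_k)$ and $V_k(x):=\|x-c_k\|^2_{P_k^{-1}}$. The weights are
$$s_k:=1+\operatorname{tr}P_k,\qquad q_k:=s_{k-1}^{1/6},\qquad \mu_k:=d_k^2/q_k,\qquad \kappa:=1/(10n).\tag{3}$$
The prediction is
$$c_k^-:=A_{k-1}c_{k-1}+B_{k-1}\tau_{k-1},\qquad P_k^-:=A_{k-1}P_{k-1}A_{k-1}^T+q_kI.\tag{4}$$
The scalar enlargement needed for containment is applied in §4.1.

**Lemma 3.1.** For every $x$,
$$\|x-c_k^-\|^2_{(P_k^-)^{-1}}=\min_{x'}\big\{V_{k-1}(x')+q_k^{-1}\|x-A_{k-1}x'-B_{k-1}\tau_{k-1}\|^2\big\}.$$

**Proof.** Both sides equal the least squared norm of a solution $u$ of $[A_{k-1}P_{k-1}^{1/2}\ \ \sqrt{q_k}\,I]\,u=x-c_k^-$. ∎

## 4 Measurement update (correction)

### 4.1 Strips and hyperplanes

Let $c_k^\circ$ be the minimizer, and $\varepsilon_k\ge0$ the minimum, of
$$\|x-c_k^-\|^2_{(P_k^-)^{-1}}+q_k^{-1}\|F_k^Tx-y_k\|^2.$$
Set
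$$P_k^\circ:=(1+\mu_k)\big((P_k^-)^{-1}+q_k^{-1}F_kF_k^T\big)^{-1},\qquad V_k^\circ(x):=\|x-c_k^\circ\|^2_{(P_k^\circ)^{-1}}.\tag{5}$$
This amounts to one scalar Kalman update of variance $q_k$ per column of $F_k$, followed by a scaling. Lemma 3.1 and completion of the square give
$$(1+\mu_k)V_k^\circ(x)+\varepsilon_k=\min_{x'}\Big\{V_{k-1}(x')+\frac{\|x-A_{k-1}x'-B_{k-1}\tau_{k-1}\|^2+\|F_k^Tx-y_k\|^2}{q_k}\Big\}.\tag{6}$$

### 4.2 Halfspaces

Let $(c,P)$ be the current pair, $g^Tx\le b$ a constraint of step $k$, and $\theta:=g^TPg$. We *cut* when
$$\theta>q_k^3\|g\|^2\quad\text{and}\quad b-g^Tc\le\kappa\sqrt\theta.\tag{7}$$
With $\sigma:=\kappa(1-\kappa)/(1+2\kappa)$, a cut replaces $(c,P)$ by
$$c':=c-\frac{\sigma Pg}{\sqrt\theta},\qquad P':=(1+3\kappa^2)\Big(P^{-1}+\frac{2\kappa}{\theta}gg^T\Big)^{-1}=(1+3\kappa^2)\Big(P-\frac{2\kappa\,Pgg^TP}{(1+2\kappa)\theta}\Big).\tag{8}$$

**Lemma 4.1.** Let $V,V'$ be the quadratic functions before and after a cut. If $V(x)\le1$ and $g^Tx\le b$, then $(1+3\kappa^2)V'(x)\le V(x)+3\kappa^2$.

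**Proof.** The number $u:=g^T(x-c)/\sqrt\theta$ lies in $[-1,\kappa]$, and
$$\begin{aligned}(1+3\kappa^2)V'(x)&=V(x)-u^2+(1+2\kappa)(u+\sigma)^2\\&=V(x)+2\kappa(u+1)(u-\kappa)+2\kappa^2+(1+2\kappa)\sigma^2.\end{aligned}$$
The second term is nonpositive, and the last is at most $\kappa^2$. ∎

### 4.3 An acceptable point estimate

Projecting onto one constraint can undo an earlier one, so we impose them together. Start from $\hat x_0:=c_0$ and $\Pi_0:=I$. With $H_k:=[F_k\ G_k]$, put
$$\hat x_k^-:=A_{k-1}\hat x_{k-1}+B_{k-1}\tau_{k-1},\quad \Pi_k^-:=A_{k-1}\Pi_{k-1}A_{k-1}^T+I,\quad \Pi_k:=\big((\Pi_k^-)^{-1}+H_kH_k^T\big)^{-1},$$
$$\hat x_k:=\arg\min_{x\in\mathcal C_k\cap\mathcal E_k}\Big\{\|x-\hat x_k^-\|^2_{(\Pi_k^-)^{-1}}+\|F_k^Tx-y_k\|^2+\|G_k^Tx-b_k\|^2\Big\}.\tag{9}$$

### 4.4 The complete algorithm

**Algorithm 1.** For $k=1,2,\dots$:

1. Compute (3)–(5) and set $(c,P):=(c_k^\circ,P_k^\circ)$.
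2. Visit each halfspace once, applying (8) if (7) holds. Call the result $(c_k,P_k)$.
3. Compute $\hat x_k$ from (9).

**Remark 4.1.** Only $O(n^2)$ numbers pass from one time step to the next. The ellipsoid costs $O(n^3+nm)$ operations for the prediction and $O(n^2)$ per constraint. Step 3 is a convex program in $n$ variables and does not affect the ellipsoids.

## 5 Algorithm properties and stability analysis

**Theorem 5.1.** On every record,
$$\mathcal E_k\supseteq\big(A_{k-1}\mathcal E_{k-1}+B_{k-1}\tau_{k-1}+R_{k-1}\mathcal B_\infty^m\big)\cap\mathcal C_k.\tag{10}$$
Hence Algorithm 1 is guaranteed, $\hat x_k$ is acceptable, and $x_k\in\mathcal E_k\subseteq\mathcal E(\hat x_k,4P_k)$. If step $k$ makes $N_k$ cuts, then
$$V_k(x_k)+\varepsilon_k\le V_{k-1}(x_{k-1})+\mu_k+3\kappa^2N_k.\tag{11}$$

**Proof.** For $x$ in the right side of (10), the minimum in (6) is at most $1+\mu_k$. So $V_k^\circ(x)\le1$, and Lemma 4.1 preserves this bound through the cuts. By induction, $\mathcal C_k\cap\mathcal E_k$ contains $x_k$, so (9) is well defined. The inclusion in $\mathcal E(\hat x_k,4P_k)$ follows from $\hat x_k\in\mathcal E_k$. For (11), take $(x',x)=(x_{k-1},x_k)$ in (6) and apply Lemma 4.1 to each cut. ∎

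For a vector $z$ and a sequence $e=(e_j)$, define
$$o_j(z):=\|F_j^Tz\|+\|(G_j^Tz)_+\|_\infty,$$
$$\delta_j(e):=\|e_j-A_{j-1}e_{j-1}\|+o_j(e_j),\qquad \delta_j^\circ(e):=\|e_j-A_{j-1}e_{j-1}\|+\|F_j^Te_j\|.$$
The function $o_j$ is sublinear, and $o_j(z)\le2a\|z\|$.

**Definition 5.1.** $\Sigma$ is *unilaterally detectable* if there are $M_0\ge1$, $M\ge0$ and $\rho\in(0,1)$ such that
$$\|e_l\|\le M_0\rho^{l-k}\|e_k\|+M\max_{k<j\le l}\delta_j(e)\tag{12}$$
for all sequences $e$ and all $0\le k<l$. It is *unilaterally observable in $h$ steps* if, for some $M_1$ and all $k,z$,
$$\|\Phi_{k+h,k}z\|\le M_1\max_{k<j\le k+h}o_j(\Phi_{j,k}z).$$

Inequality (12) is an exponential form of input/output-to-state stability [SW97], in which a halfspace sees only one sign of the error. Observability implies detectability (Lemma A.3).

**Definition 5.2.** The *hidden growth factor* $\lambda_*$ is the infimum of those $\lambda\ge1$ for which there is $M_\lambda$ with
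$$\|e_l\|\le M_\lambda\lambda^{l-k}\Big(\|e_k\|+\max_{k<j\le l}\delta_j^\circ(e)\Big)\tag{13}$$
for all $e$ and all $0\le k<l$.

**Theorem 5.2.** Let $\Sigma$ be unilaterally detectable.

1. The error is ISS. With $\bar\pi:=M_0+2M$ and $\vartheta:=a\bar\pi/\sqrt{1+a^2\bar\pi^2}$,
$$\|\tilde x_k\|\le\bar\pi\vartheta^k\|\tilde x_0\|+\frac{\bar\pi}{1-\vartheta}\max_{1\le j\le k}\big(\|\eta_{j-1}\|+\|v_j\|+\|\zeta_j\|\big).$$
2. Suppose in addition that
$$\ln\lambda_*<\frac{\ln(1/\rho)}{2400\,n^2\ln\Gamma},\qquad \Gamma:=\frac{160n^2aM_0}{\rho}.\tag{14}$$
Then Algorithm 1 is stable for $\Sigma$. On every bounded record,
$$s_k\le\max\{s_0^{3/2},\,C(1+\bar\zeta)^4\}\ \text{ for all }k,\qquad s_k\le C(1+\bar\zeta)^4\ \text{ for }k\ge C\ln s_0,$$
where $C$ depends only on $\Sigma$ and $\bar d$.
3. The conclusion of item 2 holds whenever $\lambda_*=1$. It also holds if $\Sigma$ is unilaterally observable in $h$ steps and $\ln\lambda_*<1/(2400n^2h)$.

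**Proof.** See Appendices A.3 and A.4. ∎

**Remark 5.1.** Suppose $A_k-\Xi_kF_k^T$ is uniformly exponentially stable for some bounded gains $\Xi_k$, which is uniform detectability [AM81]. Variation of constants gives (12) with $\delta^\circ$ in place of $\delta$. So $\Sigma$ is unilaterally detectable and $\lambda_*=1$, however unstable $A_k$ may be. Similarly, $\lambda_*=1$ whenever $\|\Phi_{l,k}\|$ is bounded by a polynomial in $l-k$.

**Remark 5.2.** Take a double integrator with no two-sided measurement and with alternating upper and lower bounds on the position. Three consecutive positions of a free motion satisfy $p_1+p_3=2p_2$. If $p_1,p_3\le\epsilon$ and $p_2\ge-\epsilon$, or the same with all signs reversed, then every $|p_i|\le3\epsilon$. The system is therefore unilaterally observable in three steps, and Theorem 5.2 applies.

**Remark 5.3.** Loose constraints do not destroy boundedness. If (12) and (14) hold with only a subfamily of the halfspaces, the proof of item 2 applies with $\bar\zeta$ taken over that subfamily. The algorithm need not know which subfamily it is.

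## 6 NECESSITY OF THE HYPOTHESES

### 6.1 Detectability

**Theorem 6.1.** A guaranteed estimator that is stable for $\Sigma$ exists if and only if $\Sigma$ is unilaterally detectable. One estimator serves all such systems, and on each bounded record its memory is bounded in time.

**Proof.** Necessity follows from Lemma A.4, since the record considered there is bounded.

For sufficiency we use the familiar device of processing data in blocks. A block starts at time $k$ with a ball of radius $r$ enclosing the consistent states, and lasts $1+\lceil r\rceil$ steps. Its data are stored. At each time $j$ of the block, consider the trajectories that start in the cube circumscribed about the ball and agree with the stored data. Compute the bounding box of their endpoints by $2n$ linear programs, and output the ball circumscribed about this box.

The difference $e$ between such a trajectory and the true one satisfies $\|e_k\|\le2\sqrt n\,r$ and $\delta_j(e)\le4\bar d+\bar\zeta$. By (12), the output radius is at most
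$$2nM_0\rho^{j-k}r+\sqrt n\,M(4\bar d+\bar\zeta).$$
Since $r\rho^r$ is bounded on $r\ge0$, the radii at the ends of blocks are bounded. So are the block lengths and all intermediate radii. ∎

### 6.2 The growth restriction

Call an estimator *one-step ellipsoidal* if its sets are ellipsoids satisfying (10). It may choose them by any causal rule, with unlimited memory. Algorithm 1 and the algorithm of [Bec20] belong to this class.

**Theorem 6.2.** Let $n\ge2$, let $h=3\ell$ with $\ell\ge1$ an integer, and let $\ln\lambda\ge25/h$. For every one-step ellipsoidal estimator there is a system with constant state matrix, unilaterally observable in $h$ steps and with $\lambda_*=\lambda$, for which it is not stable. The failure occurs with zero slack and any prescribed bounded $R_k$.

**Proof.** First let $n=2$. Take $A_k=\lambda I$, $\tau_k=0$, $x_k=0$, no two-sided measurements, and the unit disc as $\mathcal E_0$. At time $i\ell$ give one constraint $g_i^Tx\le0$, where $g_i$ is a unit vector of angle $120^\circ i\pm15^\circ$.

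Whatever the signs, three consecutive normals leave angular gaps of at most $150^\circ$. For every $z$, one of them therefore has $g_i^Tz\ge\|z\|/4$. This proves observability in $h$ steps, and clearly $\lambda_*=\lambda$.

We choose the signs inductively. Suppose $\mathcal E_{(i-1)\ell}$ contains a disc of radius $r$ that contains $0$. Put $r':=\lambda^\ell r$. The image of this disc under $\lambda^\ell I$ contains a disc with diameter $[0,r'u]$, for some unit vector $u$. Choose $g_i$ at an angle of at least $15^\circ$ from $u$.

Measure angles from $u$, oriented so that the angle of $g_i$ lies in $[15^\circ,180^\circ]$. The unit vectors $w_1,w_2$ of angles $-75^\circ$ and $-82.5^\circ$ satisfy $g_i^Tw_j\le0$ and $u^Tw_j\ge1/8$. By (10), $\mathcal E_{i\ell}$ contains $0$, $tw_1$ and $tw_2$, where $t:=r'/8$.

Write $\mathcal E_{i\ell}=\{z:z^TWz\le2\beta^Tz+\omega\}$ with $W\succ0$, $\|W\|=1$ and $\omega\ge0$. This set contains the disc of center $\beta$ and radius $r'':=(\|\beta\|^2+\omega)^{1/2}$, which contains $0$. We have
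$$w_1w_1^T+w_2w_2^T\succeq(1-\cos7.5^\circ)I\succeq I/120.$$
Adding the membership inequalities for $tw_1$ and $tw_2$ gives
$$t^2/120\le4tr''+2r''^2.$$
Hence $r''\ge t/500=\lambda^\ell r/4000$. Since $\lambda^\ell\ge e^{25/3}>4000$, the radii grow geometrically.

For $n>2$, take $A_k=\operatorname{diag}(\lambda,\lambda,0,\dots,0)$ and apply the argument to sections by the first coordinate plane. ∎

Thus no $\lambda_*>1$ can be tolerated for all measurement patterns. In fixed dimension $n\ge2$, the order $1/h$ in Theorem 5.2 is optimal.

### 6.3 Constant state matrix

**Theorem 6.3.** Let $A_k\equiv A$, with arbitrary spectrum. There is a guaranteed estimator, given $A$ and $a$ in advance, that stores $O(n^2)$ numbers and outputs balls. It meets all of Aims 2.2 for every unilaterally detectable system $(A,F_k,G_k)_k$.

**Proof.** We certify the constants of (12) online. An inequality holds *up to time $t$* if it holds whenever its time indices do not exceed $t$.

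*Step 1: spectral blocks.* Decompose $\mathbb R^n=U_0\oplus\dots\oplus U_r$ into real spectral subspaces of $A$. The eigenvalues on $U_0$ have moduli below some $\lambda_0<1$. Those on $U_i$, $i\ge1$, have modulus $\lambda_i$, where $1\le\lambda_1<\dots<\lambda_r$. The Jordan form gives a function $\psi(u)=c_A(1+u)^n$ such that, for $z\in U_i$ and integers $u\ge0$,
$$\|A^uz\|\le\psi(u)\lambda_i^u\|z\|\quad(i\ge0),\qquad \|A^uz\|\ge\lambda_i^u\|z\|/\psi(u)\quad(i\ge1).\tag{15}$$
For $i\ge1$, let $\Sigma_i$ be $(A/\lambda_i,F_k,G_k)_k$ restricted to $U_i$, in an orthonormal basis. Its hidden growth factor is $1$.

Suppose either $\Sigma$ or $\Sigma_i$ satisfies (12) up to time $t$. Choose $h$ with $M_0\rho^h\le1/(2\psi(h))$, and apply (12) to a free motion in $U_i$. By (15), with $M_1:=\max\{1,2M\psi(h)\}$,
$$\|z\|\le M_1\max_{k<j\le k+h}o_j(A^{j-k}z)\qquad(z\in U_i,\ k+h\le t).\tag{16}$$
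In particular, if $\Sigma$ is unilaterally detectable, every $\Sigma_i$ is unilaterally observable.

Run steps 1–2 of Algorithm 1 on each $\Sigma_i$, with the unit record of Lemma A.4. Let $D_t$ be the least positive integer bounding all values of $\|c_k\|+\sqrt{\operatorname{tr}P_k}$ obtained up to time $t$. By Theorem 5.1 and Lemma A.4, (16) holds with $h,M_1$ computed from $D_t$. This requires no hypothesis on $\Sigma$. If $\Sigma$ is unilaterally detectable, Theorem 5.2 shows that $D_t$ is eventually constant, because these ellipsoids contain $0$.

*Step 2: joining the blocks.* Write $z=\sum z^i$ with $z^i\in U_i$. Put $m_i(u):=\|A^uz^i\|$ and $Q:=4nM_1a^{h+1}$. Choose an integer $u_0\ge1$ such that
$$\psi(u)^2(\lambda_{i'}/\lambda_i)^u\le Q^{-2}\qquad(u\ge u_0,\ i'<i).$$
By (15), for each pair $i'<i$ there are at most $u_0$ times at which both $m_i<Qm_{i'}$ and $m_{i'}<Qm_i$. So any $h_1:=n^2u_0+1$ consecutive times include one at which the largest $m_i$ is at least $Q$ times each of the others.

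For $h_2\ge h+h_1$, choose such a time $u\in(h_2-h-h_1,\,h_2-h]$, with dominant index $i$. Then
$$\|A^{h_2}z\|\le(n+1)a^{h+h_1}m_i(u).$$
If $i=0$, the right side is at most $\|z\|/2$ once $h_2$ is large enough, independently of $z$. Fix such an $h_2$. If $i\ge1$ and $k+h_2\le t$, apply (16) to $A^uz^i$ at time $k+u$. Sublinearity gives
$$m_i(u)\le M_1\max_{k<j\le k+h_2}o_j(A^{j-k}z)+\frac{2nM_1a^{h+1}}{Q}\,m_i(u),$$
and the last coefficient equals $1/2$. Lemma A.3 now yields (12) for $\Sigma$ up to time $t$, with constants $M_0(t),M(t)$ computed from $A$, $a$ and $D_t$.

*Step 3: the enclosure.* Compute $\hat x_k$ by (9), minimizing over $\mathcal C_k$ alone. Then
$$\delta_j(\tilde x)\le\hat\delta_j:=3d_j+\|\hat x_j-\hat x_j^-\|+\|b_j-G_j^T\hat x_j\|_\infty,$$
and $\hat\delta_j$ is known. By (12), the ball of center $\hat x_t$ and radius
$$M_0(t)\|P_0\|^{1/2}+M(t)\max_{j\le t}\hat\delta_j$$
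contains every consistent state.

If $\Sigma$ is unilaterally detectable, Appendix A.3 gives ISS. On a bounded record, $\hat\delta_j$ is then bounded, and so is the radius. The stored data are the bases, the block ellipsoids, $(\hat x_t,\Pi_t)$ and $O(n)$ scalars. ∎

## 7 CONCLUSION

For bounded linear systems observed through strips, hyperplanes and halfspaces, unilateral detectability characterizes stable guaranteed estimation. One ellipsoid achieves stability when the hidden growth is subexponential, and causal one-step ellipsoidal recursions can fail at any exponential rate.

The constants in the proofs are large and have not been optimized, and we make no claim that the enclosures are tight. The optimal dependence of the growth threshold on $n$ remains open.

## A Appendix: Stability analysis

### A.1 Comparison with the Kalman filter

**Lemma A.1.** Let $\mathcal T(Y)=AYA^T+qI$ with $q>0$, or $\mathcal T(Y)=(Y^{-1}+J)^{-1}$ with $J\succeq0$. On positive definite matrices, $\mathcal T$ is monotone and $\mathcal T(\Lambda Y)\preceq\Lambda\mathcal T(Y)$ for $\Lambda\ge1$. If $P\succeq Z\succ0$, then
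$$\det\mathcal T(P)/\det\mathcal T(Z)\le\det P/\det Z.$$

This is a form of the known contraction property of Riccati maps [Bou93].

**Proof.** The first two statements follow from the formulas. For the first map, put $D:=P-Z$. The ratio equals
$$\det\big(I+D^{1/2}A^T(AZA^T+qI)^{-1}AD^{1/2}\big),$$
and $A^T(AZA^T+qI)^{-1}A\preceq Z^{-1}$. For the second map, put $D:=Z^{-1}-P^{-1}$. The ratio equals $\det(I+D^{1/2}(P^{-1}+J)^{-1}D^{1/2})$, and $(P^{-1}+J)^{-1}\preceq P$. ∎

**Lemma A.2.** Let $Y_k\succ0$ and
$$Y_j=\big((A_{j-1}Y_{j-1}A_{j-1}^T+q_jI)^{-1}+q_j^{-1}F_jF_j^T\big)^{-1}\qquad(j>k).$$
Under (13),
$$\|Y_l\|^{1/2}\le M_\lambda\lambda^{l-k}\Big(\|Y_k\|^{1/2}+\max_{k<j\le l}\sqrt{2q_j}\Big).$$
Under (12), $\|\Pi_l\|^{1/2}\le\bar\pi$ for all $l$.

**Proof.** Let $e_l\in\mathcal E(0,Y_l)$. Apply Lemma 3.1 backwards with zero centers and inputs. This gives a sequence with $e_k\in\mathcal E(0,Y_k)$ and
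$$\|e_j-A_{j-1}e_{j-1}\|^2+\|F_j^Te_j\|^2\le q_j.$$
Now use (13). For $\Pi_l$, the same construction with $H_j$ and unit weights gives $\|e_0\|\le1$ and $\delta_j(e)\le\sqrt3$. Then use (12). ∎

### A.2 Two criteria for unilateral detectability

In both lemmas $t$ may be infinite.

**Lemma A.3.** Let $\epsilon\in[0,1/2]$. Suppose that, for all $z$ and $k+h\le t$,
$$\|\Phi_{k+h,k}z\|\le\epsilon\|z\|+M_1\max_{k<j\le k+h}o_j(\Phi_{j,k}z).$$
Then (12) holds up to time $t$ for every $\rho\in(0,1)$ with $\rho^h\ge\epsilon$. One may take $M_0=(a/\rho)^{h-1}$ and $M=3M_2$, where $M_2:=ha^h+M_1(1+2ha^{h+1})$.

**Proof.** Over $h$ steps, a sequence differs from the free motion with the same starting point by at most $ha^h\max\delta_j(e)$. Hence $\|e_{k+h}\|\le\epsilon\|e_k\|+M_2\max\delta_j(e)$.

Split $(k,l]$ into $r<h$ initial steps followed by $i$ windows of length $h$. Then $\|e_l\|\le\rho^{ih}a^r\|e_k\|+3M_2\max\delta_j(e)$. ∎

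The *unit record* has $\mathcal E_0=\mathcal E(0,I)$, $\tau_k=0$, $R_k=I$, $y_k=0$, all entries of $\gamma_k$ and $b_k$ equal to one, and true state $0$.

**Lemma A.4.** Let $X_j$ be the set of states consistent with the unit record at time $j$. Suppose $X_j$ lies in the centered ball of radius $D$ for all $j\le t$. Then (12) holds up to time $t$ with
$$M_0=aD,\qquad \rho=\frac{aD}{1+aD},\qquad M=D(1+aD).$$

**Proof.** Each $X_j$ is convex and contains the centered ball of radius $1/a$. Its gauge $\pi_j$ is thus sublinear, with $\|z\|/D\le\pi_j(z)\le a\|z\|$.

For $z\in X_{j-1}$,
$$\rho^{-1}A_{j-1}z=A_{j-1}z+\frac{A_{j-1}z}{aD}\in A_{j-1}X_{j-1}+\mathcal B_\infty^n.$$
The gauge of the last set at $e_j$ is therefore at most $\rho\,\pi_{j-1}(e_{j-1})+\|e_j-A_{j-1}e_{j-1}\|$. Intersecting with $\mathcal C_j$ gives
$$\pi_j(e_j)\le\rho\,\pi_{j-1}(e_{j-1})+\delta_j(e).$$
Iterating proves the lemma. ∎

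### A.3 Input-to-state stability

We prove item 1 of Theorem 5.2. The argument uses only that the feasible set in (9) is closed, convex and contains $x_k$.

The objective in (9) is nonnegative and has Hessian $2\Pi_k^{-1}$. By first-order optimality at $\hat x_k$, its value at $x_k$ is at least $\|\tilde x_k\|^2_{\Pi_k^{-1}}$. Thus
$$\|\tilde x_k\|_{\Pi_k^{-1}}\le\|A_{k-1}\tilde x_{k-1}+\eta_{k-1}\|_{(\Pi_k^-)^{-1}}+\|v_k\|+\|\zeta_k\|.$$
By Lemma A.2, $X:=A_{k-1}\Pi_{k-1}^{1/2}$ has norm at most $a\bar\pi$, so $X^T(XX^T+I)^{-1}X\preceq\vartheta^2I$. Since $\Pi_k^-\succeq I$,
$$\|\tilde x_k\|_{\Pi_k^{-1}}\le\vartheta\|\tilde x_{k-1}\|_{\Pi_{k-1}^{-1}}+\|\eta_{k-1}\|+\|v_k\|+\|\zeta_k\|.$$
Iterate, using $\Pi_0=I$ and $\Pi_k\preceq\bar\pi^2I$. ∎

### A.4 Boundedness of the ellipsoids

Put $K:=150n^2\ln\Gamma/\ln(1/\rho)$. By (14), we can fix $\lambda>\lambda_*$ with $K\ln\lambda\le1/16$. Below, constants depend only on $\Sigma$ and $\bar d$.

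**Lemma A.5.** There is a constant $C_1$ with the following property. If
$$s:=s_{k_0}\ge s_*:=C_1(1+\bar\zeta)^{5/2},$$
then some $k_1\in(k_0,k_0+\lceil K\ln s\rceil]$ satisfies $s_{k_1}<s^{4/5}$, and $s_j\le s^{3/2}$ for $k_0\le j\le k_1$.

**Proof.** Put $L:=\ln s$ and $T:=\lceil KL\rceil$. Let $k_1$ be the first time after $k_0$ at which $s_j\notin[s^{4/5},s^{3/2}]$, or $k_0+T$ if that is earlier. Sums and products run over $(k_0,k_1]$. On this interval,
$$s^{2/15}\le q_j\le s^{1/4},\qquad\text{and}\qquad \lambda^{2T}\le\lambda^2s^{1/8}.$$
We enlarge $C_1$ finitely many times below. To begin, take it so large that $L\ge81$, $s^{1/6}\ge a^2$ and $\sum\mu_j\le T\bar d^2s^{-2/15}\le1/2$.

*Step 1: there are few cuts.* Just after the first prediction, define a companion matrix $Z:=q_{k_0+1}I$. From then on, apply to $Z$ the same maps of Lemma A.1 as to $P$, omitting the factors $1+\mu_j$ and $1+3\kappa^2$. At a cut, both matrices receive $J=2\kappa gg^T/\theta$, with $\theta$ computed from $P$.

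Then $0\prec Z\preceq P$ throughout, so $\Delta:=\ln\det P-\ln\det Z\ge0$. Initially,
$$\Delta\le n\ln\big(1+a^2\operatorname{tr}P_{k_0}/q_{k_0+1}\big)\le nL.$$

At a cut in step $j$, we have $Z\preceq Y_j$, where $Y$ is the recursion of Lemma A.2 started from $Y_{k_0}=I$. So $\|Z\|=O(s^{1/8+1/4})$, which is at most $s^{2/5}/4$ for large $C_1$. By (7), $\theta>s^{2/5}\|g\|^2$, and hence $g^TZg\le\theta/4$. The cut changes $\Delta$ by
$$n\ln(1+3\kappa^2)-\ln(1+2\kappa)+\ln\Big(1+\frac{2\kappa\,g^TZg}{\theta}\Big)\le(3n+2)\kappa^2-\tfrac32\kappa\le-\kappa.$$
By Lemma A.1, all other operations together increase $\Delta$ by at most $n\sum\mu_j\le n/2$. The total number of cuts therefore satisfies
$$N\le10n^2(L+\tfrac12).$$
Put $\Lambda_j:=(1+\mu_j)(1+3\kappa^2)^{N_j}$ and $\Lambda:=\prod\Lambda_j$. The bound on $N$ and summation of (11) give
$$\ln\Lambda\le0.3L+1,\qquad \sum\varepsilon_j\le0.3L+2.\tag{17}$$

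*Step 2: the upper barrier is not crossed.* Now start $Y$ from $P_{k_0}$. Lemma A.1 and (8) give $P_j\preceq\Lambda Y_j$. By Lemma A.2,
$$s_j=O(s^{0.3+1/8+1})\le s^{3/2}\qquad(k_0<j\le k_1)$$
for large $C_1$. Suppose, for a contradiction, that $s_{k_1}\ge s^{4/5}$. Then $k_1=k_0+T$, and $s_j\ge s^{4/5}$ throughout.

*Step 3: quiet intervals contract.* Call $(k,l]\subseteq(k_0,k_1]$ *quiet* if it contains no cut and $\sum_{k<j\le l}\varepsilon_j\le\kappa^2/4$. On such an interval, $V_j=V_j^\circ$.

Take any $z_l$ with $V_l(z_l)\le\kappa^2/4$. Going backwards, let $z_{j-1}$ attain the minimum in (6) for $x=z_j$. Since $\prod(1+\mu_j)\le2$, backward induction bounds each of these minima by $2(\kappa^2/4+\kappa^2/4)=\kappa^2$. So $V_j(z_j)\le\kappa^2$ for $k\le j\le l$, and both residuals in (6) have norm at most $\sqrt{q_j}$. For $e_j:=z_j-x_j$, this gives
$$\|e_k\|\le2\sqrt{s_k},\qquad \delta_j^\circ(e)\le2\sqrt{q_j}+2\bar d.$$

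Every halfspace $g^Tx\le b$ of step $j\in(k,l]$ failed test (7) at $(c_j,P_j)$. There are two cases.

- If $\theta\le q_j^3\|g\|^2$, then $g^Te_j\le2\sqrt\theta\le2as^{3/8}$.
- If $b-g^Tc_j>\kappa\sqrt\theta$, then $g^Tz_j<b$, so $g^Te_j\le\bar\zeta$.

Hence $\delta_j(e)\le\bar\delta:=2s^{1/8}+2\bar d+2as^{3/8}+\bar\zeta$.

Choose $z_l=c_l\pm(\kappa/2)w$, where $w$ is a longest semi-axis of $\mathcal E_l$. For one of the signs,
$$\|e_l\|\ge\frac\kappa2\|w\|\ge\frac\kappa2\sqrt{\frac{s_l}{2n}}.$$
So (12) yields
$$\sqrt{s_l}\le\frac{2\sqrt{2n}}{\kappa}\big(2M_0\rho^{l-k}\sqrt{s_k}+M\bar\delta\big).$$
We have $\sqrt{s_l}\ge s^{2/5}$ and $3/8<2/5$. For large $C_1$, the contribution of $M\bar\delta$ is therefore at most $\sqrt{s_l}/2$. It follows that
$$s_l\le12800\,n^3M_0^2\rho^{2(l-k)}s_k.\tag{18}$$

*Step 4: few steps separate the quiet intervals.* Scan the steps in order. Mark step $j$ if it contains a cut, or if the sum of the $\varepsilon_i$ after the previous mark, up to and including $j$, exceeds $\kappa^2/4$. By (17), the number $N'$ of marks satisfies
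$$N'+1\le1+10n^2(L+\tfrac12)+400n^2(0.3L+2)\le140n^2L.$$
The unmarked steps form at most $N'+1$ quiet intervals, of total length $T-N'$. At any step,
$$s_j\le\Lambda_j\big(1+a^2\operatorname{tr}P_{j-1}+nq_j\big)\le2na^2\Lambda_js_{j-1}.\tag{19}$$
Use (18) on the quiet intervals and (19) on the marked steps. As $\Gamma^2=12800n^3M_0^2\cdot2na^2/\rho^2$, we obtain
$$s_{k_1}\le\Lambda\,\Gamma^{2(N'+1)}\rho^{2T}s.$$
Consequently,
$$\ln s_{k_1}\le1.3L+1+(280-300)\,n^2L\ln\Gamma<0.$$
This contradicts $s_{k_1}\ge1$. ∎

**Proof of Theorem 5.2, items 2 and 3.** Apply Lemma A.5 repeatedly while the size is at least $s_*$. Each application multiplies its logarithm by at most $4/5$. So the size falls below $s_*$ within $5(K+1)\ln s_0$ steps, without exceeding $s_0^{3/2}$.

By (19) and $\Lambda_j\le(1+\bar d^2)(1+3\kappa^2)^{\bar p}$, a later crossing of $s_*$ lands below $C_2s_*$, for a constant $C_2$. Lemma A.5 then keeps the size below $(C_2s_*)^{3/2}$ until it is again below $s_*$. Since $(C_2s_*)^{3/2}\le C(1+\bar\zeta)^4$, item 2 follows.

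If $\lambda_*=1$, then (14) holds. Under observability in $h$ steps, Lemma A.3 with $\epsilon=0$ allows every $\rho\in(0,1)$, with $\Gamma=160n^2(a/\rho)^h$. As $\rho\to0$, the right side of (14) tends to $1/(2400n^2h)$. This proves item 3. ∎
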